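# Minimax Guarantees for Neural Estimation of $\mathsf f$-Divergences without Exponential Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural estimator of an $\mathsf f$-divergence maximizes a variational objective, built from $n$ samples in dimension $d$, over networks with $k$ neurons. For the Kullback–Leibler (KL) divergence, the standard guarantees assume that the log-likelihood ratio has Barron norm at most $M$, and their constants are exponential in $M$. We prove that the same sigmoidal estimator has error $O(M^2/k+M\sqrt{dV/n})$, where $V=1+\chi^2(P\|Q)$ and the constant is universal. We then replace Barron's Fourier weight $\|\omega\|_1$ by the much smaller weight $\sqrt{\log(e+\|\omega\|_1)}$. Once $M$ exceeds a logarithmic threshold, the minimax risk over this larger class is of exact order $\min\{\log V,\log(1+M\sqrt{dV/n})\}$, jointly in all four parameters. The upper bound comes from a clipped cosine network. The new weight is necessary as well as sufficient for the parametric rate, for the KL and chi-squared divergences and the squared Hellinger distance.

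## I. INTRODUCTION

Many statistical distances between distributions $P$ and $Q$ have a variational form
$$
\mathsf D(P,Q)=\sup_f L(f),\qquad L(f):=\mathbb E_P[f]-\mathbb E_Q[\gamma\circ f]. \tag{1}
$$
This form allows a distance to be estimated without estimating either density (Nguyen et al., 2010). Kernel and local polynomial estimators reach the rate $n^{-1/2}$ when the densities, or their ratio, have smoothness proportional to the dimension (Kandasamy et al., 2015; Holzmann and Meister, 2026). Estimators based on (1) are intended for high dimensions, where the constant in front of $n^{-1/2}$ matters as much as the rate.

### A. Neural Estimation of Statistical Distances

A neural estimator (NE) restricts (1) to a network class and uses sample means in place of expectations (Belghazi et al., 2018). Sreekumar, Zhang and Goldfeld (2021), henceforth SZG, bounded the total error of shallow sigmoidal NEs. For the KL divergence, with $\log(dP/dQ)$ of known Barron norm at most $M$, they obtained $O(k^{-1/2}+\sqrt{k/n})$. They also proved consistency for widths $k\le(\frac12-\alpha)\log n$, $\alpha>0$. Sreekumar and Goldfeld (2022) improved the bound to $O(k^{-1/2}+n^{-1/2})$ under spectral conditions of the same type, and showed that $n^{-1/2}$ is optimal when all other parameters are fixed.

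Both analyses use the largest slope of $\gamma$ over the range of the networks. For KL this slope is exponential in $M$. Since $M$ grows polynomially with $d$ even for simple product distributions (Remark 2), these bounds can still require exponentially many samples.

Later results have related restrictions. The bound of Foss and Lamperski (2025) for a random feature algorithm is exponential in a Fourier norm. The neural deviation inequalities of Sreekumar and Kato (2025) depend on a uniform bound on the likelihood ratio. Bach (2026) analyzes a different estimator for ratios bounded above and below.

This leaves two questions. How does the risk depend on $M$ and on the size of the likelihood ratio? And how much Fourier regularity does the parametric rate require?

### B. Contributions

Write $V=1+\chi^2(P\|Q)$.

1. For the KL estimator of SZG, under their hypothesis, we prove the bound $C(M^2/k+M\sqrt{dV/n})$ with $C$ universal. We also extend their consistency result from logarithmic widths to widths of order almost $\sqrt n$ (Theorem 3).

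2. On the larger class with Fourier weight $\sqrt{\log(e+\|\omega\|_1)}$, we show that the minimax KL risk is
$$
\asymp\ \log V\wedge\log\big(1+M\sqrt{dV/n}\big)
$$
for all $n,d,V$ and all $M\ge C\log(eV)\sqrt{\log(ed)}$. In high dimensions, the dependence on $M\sqrt V$ is also exact on the Barron class itself (Theorem 4).

3. For each of the three divergences, a doubling Fourier weight $\varpi$ permits the rate $n^{-1/2}$ if and only if $\liminf_{t\to\infty}\varpi(t)/\sqrt{\log t}>0$ (Theorem 6).

The upper bounds avoid uniform convergence of $\gamma\circ g$. We bound $\gamma$ from below by its tangent whose slope is the true likelihood ratio. The remaining empirical process is linear in the network and involves only the second moment of that ratio.

Several ingredients are known. The tangent inequality is weak duality for restricted divergences (Liu and Chaudhuri, 2018; Birrell et al., 2022), which we evaluate at an importance-weighted empirical measure. Song and Ermon (2020) proposed clipping and identified the $\chi^2$ variance of variational estimators. McAllester and Stratos (2020) found a $\log n$ barrier for lower confidence bounds. Our approximation step is the Maurey–Jones–Barron argument (Jones, 1992; Barron, 1993), whose $1/k$ error for quadratic objectives is also used by Bach (2026). Song, Ko and Hong (2026) bounded the Rademacher complexity of a Barron space with a logarithmic weight by splitting frequencies into shells, and we use the same device. The lower bounds combine Ingster's mixture method (Ingster and Suslina, 2003) with a set that is rare under $Q$, as in discrete KL estimation (Bu et al., 2018).

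### C. Notation

All distributions are on $\mathcal X=[0,1]^d$, and $\mu g:=\int g\,d\mu$. The samples $X^n\sim P^{\otimes n}$ and $Y^n\sim Q^{\otimes n}$ are independent, with empirical measures $P_n,Q_n$. We assume $P\ll Q$ and set
$$
r:=dP/dQ,\qquad V_{P,Q}:=Qr^2=Pr=1+\chi^2(P\|Q).
$$
Conditions on functions of $r$ refer to some version, equal $Q$-almost everywhere. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise. We write $\Psi(z):=z^2e^{|z|}$.

## II. BACKGROUND AND PRELIMINARIES

**Statistical distances.** We consider $\mathsf D=Q\,\mathsf f(r)$ in the following three cases. The maximizer in (1) is the potential $f^\star=\mathsf f'(r)$.

| | $\mathsf f(u)$ | $\gamma(z)$ | $f^\star$ |
|---|---|---|---|
| KL | $u\log u-u+1$ | $e^z-1$ | $\log r$ |
| $\chi^2$ | $(u-1)^2$ | $z+z^2/4$ | $2(r-1)$ |
| $H^2$ | $(\sqrt u-1)^2$ | $z/(1-z)$, $z<1$ | $1-r^{-1/2}$ |

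Each satisfies the Fenchel–Young inequality
$$
\gamma(z)\ge uz-\mathsf f(u),\qquad u\ge0. \tag{2}
$$
For KL, Jensen's inequality gives $\mathsf D\le\log V_{P,Q}$.

**Approximated function classes.** A *weight* is a nondecreasing function $\varpi:[0,\infty)\to[1,\infty)$. Let $|\omega|_{\mathcal X}:=\sup_{x\in\mathcal X}|\omega\cdot x|$.

**Definition 1 (Spectral norms).** For $f:\mathcal X\to\mathbb R$, set
$$
\|f\|_B:=|f(0)|\vee\inf_F\int|\omega|_{\mathcal X}\,|F|(d\omega),\qquad
\|f\|_\varpi:=\inf_F\int\varpi(\|\omega\|_1)\,|F|(d\omega).
$$
The infima are over finite complex measures $F$ with $f(x)=\operatorname{Re}\int e^{i\omega\cdot x}F(d\omega)$ on $\mathcal X$.

The norm $\|f\|_B$ is the Barron coefficient $c_B^\star(f)$ of SZG. Their hypothesis is that $f^\star$ lies in
$$
\mathcal I(M):=\{f:\|f\|_B\vee\|f\|_\infty\le M\}.
$$
Note that $\|f\|_\infty\le2\|f\|_B$ and $\|f\|_\infty\le\|f\|_\varpi$. We use the weights
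$$
\varpi_1(t):=1+t,\qquad\varpi_{\log}(t):=\sqrt{\log(e+t)}.
$$
By Lemma 1 in the Appendix, $\|f\|_{\varpi_{\log}}\le\|f\|_{\varpi_1}\le C_0\|f\|_B$ for a universal $C_0$. The $\varpi_{\log}$ class is much larger than Barron's. For instance, it contains the Weierstrass functions $\sum_{j\ge1}2^{-sj}\cos(2^jx_1)$ for every $s>0$.

**Stochastic processes.** Let $\sigma_i$ be independent uniform signs. For bounded $\mathcal T\subset\mathbb R^n$, let $\mathrm{Rad}(\mathcal T):=\mathbb E\sup_{t\in\mathcal T}\sum_i\sigma_it_i$. We use four standard facts, in which $N$ denotes a covering number (Ledoux and Talagrand, 1991; van der Vaart and Wellner, 1996).

- *Symmetrization:* $\mathbb E\sup_h\pm(P_n-P)h\le\frac2n\mathbb E\sup_h\sum_i\sigma_ih(X_i)$.
- *Contraction:* applying a 1-Lipschitz map to each coordinate does not increase $\mathrm{Rad}(\mathcal T)$.
- *Dudley's bound:* $\mathrm{Rad}(\mathcal T)\lesssim\int_0^\infty\sqrt{\log N(\mathcal T,\|\cdot\|_2,\eta)}\,d\eta$.
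- *VC bound:* indicators of half-spaces in $\mathbb R^d$ have $\log N(\cdot,L^2(\nu),\eta)\lesssim d\log(2/\eta)$ for all $\eta\le1$ and all probability measures $\nu$.

## III. NEURAL ESTIMATION OF STATISTICAL DISTANCES

We define the estimators, bound the two sources of error, and then treat each divergence. Proofs are in the Appendix.

### A. Neural Estimation

Let $\phi(z)=(1+e^{-z})^{-1}$. As in SZG, $\mathcal G_k(\mathbf a)$ consists of the networks
$$
b_0+\sum_{j=1}^k\beta_j\phi(w_j\cdot x+b_j),\qquad\|w_j\|_\infty\vee|b_j|\le a_1,\quad|\beta_j|\le a_2,\quad|b_0|\le a_3,
$$
and $\mathcal G_k^*(M):=\mathcal G_k(\sqrt k\log k,2M/k,M)$. We also use the cosine networks
$$
\mathcal C_k(\varpi,M):=\Big\{\sum_{j=1}^k\beta_j\cos(w_j\cdot x+b_j):\ \sum_{j=1}^k|\beta_j|\,\varpi(\|w_j\|_1)\le M\Big\}.
$$
For $M\ge1$, a *design* consists of a target class $\mathcal F$, a network class $\mathcal G$ and a dimension factor $\Delta$.

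| Design | $\mathcal F$ | $\mathcal G$ | $\Delta$ |
|---|---|---|---|
| D1 | $\lVert f\rVert_B\le M$ | $\mathcal G_k^*(M)$ | $d$ |
| D2 | $\lVert f\rVert_B\le M$ | $\mathcal C_k(\varpi_1,C_0M)$ | $\log(ed)$ |
| D3 | $\lVert f\rVert_{\varpi_{\log}}\le M$ | $\mathcal C_k(\varpi_{\log},M)$ | $d$ |

Given a clipping level $\tau\in[1,\infty)$, put $T:=\mathsf f'(\tau)\ge0$ and
$$
\hat{\mathsf D}_{\mathcal G,\tau}:=\sup_{g\in\mathcal G}L_n(g\wedge T),\qquad L_n(v):=P_nv-Q_n(\gamma\circ v).
$$
For KL and $\chi^2$ we also allow $\tau=T=\infty$, and then write $\hat{\mathsf D}_{\mathcal G}$. Design D1 without clipping is exactly the estimator of SZG.

### B. Function Approximation

We measure approximation by an exponential moment. This avoids the dimension factor in sup-norm bounds.

**Theorem 1 (Approximation).** *In each design, let $k\ge3M^2$ and $f\in\mathcal F$. For every probability measure $\mu$ on $\mathcal X$, there is $g\in\mathcal G$ with $\mu\Psi(g-f)\lesssim M^2/k$.*

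### C. Estimation Error

The next bound does not involve the slope of $\gamma$, and it needs no regularity of $f^\star$.

**Theorem 2 (Oracle inequality).** *For each of the three divergences and each design, if $\mathsf D<\infty$, then*
$$
\mathbb E|\hat{\mathsf D}_{\mathcal G,\tau}-\mathsf D|\le\inf_{g\in\mathcal G}\big[\mathsf D-L(g\wedge T)\big]+CM\sqrt{\frac{\Delta\,(V_{P,Q}\wedge\tau)}n}+\mathbb E\big|(Q_n-Q)\mathsf f(r\wedge\tau)\big|. \tag{3}
$$
*The same holds for any $\mathcal G=\mathcal G_k(\mathbf a)$, with $M=ka_2+a_3$ and $\Delta=d$.*

### D. $\mathsf f$-Divergence Neural Estimation

#### KL Divergence

**Theorem 3 (KL neural estimation).** *Let $\mathsf D$ be the KL divergence.*

*(i) Let $k_n\to\infty$. If $V_{P,Q}<\infty$ and $k_n=o(\sqrt n)$, then $\hat{\mathsf D}_{\mathcal G_{k_n}(1,1,1)}\to\mathsf D$ in $L^1$. If $r$ is bounded and $k_n=o(\sqrt{n/\log n})$, the convergence is almost sure.*

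*(ii) In each design, if $\log r\in\mathcal F$ and $k\ge3M^2$, then*
$$
\mathbb E|\hat{\mathsf D}_{\mathcal G}-\mathsf D|\lesssim\frac{M^2}k+M\sqrt{\frac{\Delta V_{P,Q}}n}. \tag{4}
$$

*(iii) In each design, if $\log r\in\mathcal F$, $\tau:=n/(\Delta M^2)\ge1$ and $k\ge3M\sqrt n$, then*
$$
\mathbb E|\hat{\mathsf D}_{\mathcal G,\tau}-\mathsf D|\lesssim\log\Big(1+M\sqrt{\frac{\Delta V_{P,Q}}n}\Big). \tag{5}
$$

None of these estimators uses $V_{P,Q}$.

**Remark 1 (Unknown norm).** When $M$ is unknown, SZG use $\mathcal G_k^*(\frac12\log k)$ and obtain $O(k^{-1/2}+k^{3/2}n^{-1/2})$. For the same estimator and all large $k$, (4) gives $O(k^{-1}\log^2k+n^{-1/2}\log k)$.

**Remark 2 (Product distributions).** Let $Q$ be uniform and $r(x)\propto\exp(d^{-1/2}\sum_j\cos2\pi x_j)$. For $Z$ uniform on $[0,1]$ we have $1\le\mathbb Ee^{t\cos2\pi Z}\le e^{t^2/4}$. Hence $V_{P,Q}\le e$ and
$$
\sqrt d-\tfrac14\le\log r(0)\le\|\log r\|_B\le2\pi\sqrt d.
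$$
A bound whose constant grows like a positive power of $e^M$ or of $\|r\|_\infty$ is therefore uninformative until $n\ge e^{c\sqrt d}$. By (4), the sigmoidal NE has error $O(d/k+d/\sqrt n)$ for $k\ge Cd$.

To state the converse, let
$$
\mathcal R_n(\mathcal F,V):=\inf_{\hat{\mathsf D}}\ \sup_{\log r\in\mathcal F,\ V_{P,Q}\le V}\mathbb E|\hat{\mathsf D}-\mathsf D|,
$$
where the infimum is over all estimators based on $(X^n,Y^n)$.

**Theorem 4 (KL minimax risk).** *There is a universal constant $C_1$ such that the following hold for all $n,d\ge1$.*

*(i) If $V\ge1$ and $M\ge C_1\log(eV)\sqrt{\log(ed)}$, then*
$$
\mathcal R_n\big(\{\|f\|_{\varpi_{\log}}\le M\},V\big)\asymp\log V\wedge\log\big(1+M\sqrt{dV/n}\big).
$$

*(ii) If $V\ge2$, $M\ge C_1\log(eV)$ and $d\ge(n+M^2)^3$, then*
$$
\mathcal R_n\big(\{\|f\|_B\le M\},V\big)\asymp\log V\wedge\log\big(1+M\sqrt{V\log(ed)/n}\big).
$$

*(iii) If $M\ge2$, then*
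$$
1\wedge\frac{e^{M/2}}{\sqrt n}\ \lesssim\ \mathcal R_n(\mathcal I(M),\infty)\ \lesssim\ M\sqrt{\log(ed)}\,\frac{e^{M/2}}{\sqrt n}.
$$

**Remark 3 (KL sample complexity).** Under the conditions of (i), accuracy $\eta\le c(1\wedge\log V)$ requires and is achieved by $n\asymp dM^2V/\eta^2$ samples. Some lower bound on $M$ is needed in (i) and (ii), because $\log V_{P,Q}\le2M$ on these classes. Part (iii) shows that when $V$ is unconstrained, the exact exponential order on the class of SZG is $e^{M/2}$. By (4), their estimator already attains this exponential order.

#### $\chi^2$ Divergence and Squared Hellinger Distance

**Theorem 5 ($\chi^2$ and $H^2$ neural estimation).** *In each design, let $f^\star\in\mathcal F$ and $k\ge3M^2$. Then (4) holds for the $\chi^2$ divergence. For the squared Hellinger distance, if $r\le\tau<\infty$, then*
$$
\mathbb E|\hat{\mathsf D}_{\mathcal G,\tau}-\mathsf D|\lesssim\frac{\sqrt\tau M^2}k+M\sqrt{\frac{\Delta V_{P,Q}}n}.
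$$

The Hellinger hypothesis of SZG implies $r\le M^2$. Their estimation term grows like $(1-T)^{-2}=\tau$, whereas here the clipping level affects only the required width.

#### Necessary Fourier Regularity

Fix one of the three divergences, $d\ge1$, $M\ge1$ and $\tau\in[2,\infty)$. Let $\mathcal R_n^\varpi$ be the minimax absolute-error risk over pairs with $\|f^\star\|_\varpi\le M$ and $r\le\tau$. In the next theorem, constants may depend on $d,M,\tau$ and $\varpi$.

**Theorem 6 (Threshold for the parametric rate).** *Let $\varpi$ be a weight with $\sup_t\varpi(2t)/\varpi(t)<\infty$.*

*(i) $\mathcal R_n^\varpi=O(n^{-1/2})$ if and only if $\liminf_{t\to\infty}\varpi(t)/\sqrt{\log t}>0$.*

*(ii) If $\varpi(t)=\log^\kappa(e+t)$ with $0<\kappa\le\frac12$, then $\mathcal R_n^\varpi\asymp n^{-2\kappa/(1+2\kappa)}$.*

*Both upper bounds are attained by clipped cosine NEs.*

## IV. CONCLUDING REMARKS

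The statistical error of neural KL estimation is governed by the product of a spectral norm and $\sqrt{1+\chi^2}$. An exponential constant is needed only when $\chi^2$ is itself exponentially large. On the largest weighted Fourier class that admits the parametric rate, in the sense of Theorem 6, we have determined the minimax risk up to universal constants.

Some questions remain open. On the Barron class in fixed dimension, the bounds in Theorem 4(iii) differ by a factor of order $M$. Our results beyond the Barron class use the cosine activation, and we do not claim that the widths are minimal. As in SZG, the estimator is the exact supremum, so optimization error is not covered.

## APPENDIX

We begin by comparing the spectral norms.

**Lemma 1 (Comparison of norms).** $\|f\|_{\varpi_{\log}}\le\|f\|_{\varpi_1}\le C_0\|f\|_B$.

*Proof.* The first inequality holds because $\varpi_{\log}\le\varpi_1$. For the second, write a representing measure as $F=e^{i\zeta}|F|$. For $\omega\ne0$, set
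$$
\bar\omega=\frac{\omega}{|\omega|_{\mathcal X}},\qquad
\psi_\omega(z)=\frac{\cos(|\omega|_{\mathcal X}z+\zeta(\omega))-\cos\zeta(\omega)}{|\omega|_{\mathcal X}}.
$$
Then $\|\bar\omega\|_\infty\le1$, $\|\bar\omega\|_1\le2$, and $|\bar\omega\cdot x|\le1$ on $\mathcal X$. With $\nu(d\omega)=|\omega|_{\mathcal X}|F|(d\omega)$,
$$
f(x)=f(0)+\int\psi_\omega(\bar\omega\cdot x)\,\nu(d\omega). \tag{6}
$$
Call the integral minimized in Definition 1 the *cost* of a representation. If $|\omega|_{\mathcal X}\ge1$, the integrand of (6) has $\varpi_1$-cost at most $(2+\|\omega\|_1)/|\omega|_{\mathcal X}\le4$.

If $|\omega|_{\mathcal X}<1$, then $\psi_\omega$ and its first three derivatives are bounded by 2 on $[-2,2]$. Multiply $\psi_\omega$ by a fixed smooth cutoff that is supported in $[-2,2]$ and equals 1 on $[-1,1]$. The product has Fourier transform bounded by $C(1+|t|)^{-3}$. Fourier inversion represents the integrand with frequencies $t\bar\omega$, at cost at most $C\int(1+2|t|)(1+|t|)^{-3}dt\le C$. Integrating these representations against $\nu$ proves the claim. ∎

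### A. Proof of Theorem 1

Let $\tilde f=f/(1+k^{-1/2})$. Then $\|\tilde f-f\|_\infty\le2M/\sqrt k$, and $\tilde f$ has a representation $F$ of cost $A\le M$. In design D2 we use Lemma 1 and take the $\varpi_1$-cost, so that $A\le C_0M$. If $A=0$, then $\tilde f\in\mathcal G$ and $g=\tilde f$ suffices, so assume $A>0$.

We construct a random function $\xi$ such that $\|\xi\|_\infty\lesssim M$, $\|\mathbb E\xi-\tilde f\|_\infty\lesssim M/\sqrt k$, and every average of $k$ realizations lies in $\mathcal G$.

In D2 and D3, draw $\omega$ from $\varpi(\|\omega\|_1)|F|(d\omega)/A$ and let
$$
\xi(x)=A\cos(\omega\cdot x+\zeta(\omega))/\varpi(\|\omega\|_1).
$$
Then $\mathbb E\xi=\tilde f$, and the other two properties are immediate.

In D1, apply (6) to $\tilde f$. We have $|\psi_\omega'|\le1$ and
$$
\psi_\omega(z)=\sum_{s=\pm1}\int_0^1s\,\psi_\omega'(st)\,\mathbf 1\{sz>t\}\,dt,\qquad|z|\le1.
$$
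Draw independently $\omega\sim\nu/A$, a uniform sign $s$, and $t$ uniform on $[0,1]$. Let
$$
\xi(x)=\tilde f(0)+2As\,\psi_\omega'(st)\,\phi\big(\sqrt k\,(s\bar\omega\cdot x-t)\big).
$$
Since $\int_{\mathbb R}|\phi(\sqrt k\,u)-\mathbf 1\{u>0\}|\,du=2\log2/\sqrt k$, the bias is at most $3M/\sqrt k$. Since $\log k\ge1$, averages of $k$ realizations lie in $\mathcal G_k^*(M)$.

Let $G$ be the average of $k$ independent copies of $\xi$. By Hoeffding's lemma, with $\eta=CM/\sqrt k$,
$$
\mathbb Ee^{\lambda|G(x)-f(x)|}\le2e^{\lambda\eta+\lambda^2\eta^2}\qquad(x\in\mathcal X,\ \lambda\ge0).
$$
Now $\Psi(z)\le2\eta^2e^{(1+1/\eta)|z|}$ and $\eta\le C$. Thus $\mathbb E\Psi(G(x)-f(x))\lesssim\eta^2$ for every $x$. Integrate against $\mu$ and choose a realization of $G$ that does not exceed the mean. ∎

### B. Proof of Theorem 2

**Lemma 2 (Weighted Rademacher bound).** *For every class in Theorem 2, all $x_1,\dots,x_n\in\mathcal X$, $\lambda\in\mathbb R^n$ and $T\in[0,\infty]$,*
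$$
\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_i\lambda_i\,(g(x_i)\wedge T)\lesssim M\sqrt\Delta\,\|\lambda\|_2.
$$

*Proof.* By homogeneity and contraction, we may take $\|\lambda\|_2=1$ and $T=\infty$.

For sigmoidal networks, use $\phi(z)=\int\mathbf 1\{z>t\}\phi'(t)\,dt$. The supremum is at most
$$
a_3\Big|\sum_i\sigma_i\lambda_i\Big|+ka_2\sup_H\Big|\sum_i\sigma_i\lambda_i\mathbf 1_H(x_i)\Big|,
$$
where $H$ ranges over half-spaces. Dudley's bound and the VC bound for $\nu=\sum_i\lambda_i^2\delta_{x_i}$ show that the expectation is $\lesssim(a_3+ka_2)\sqrt d$.

For cosine networks, define for $j\ge1$
$$
Z_j=\sup\Big\{\sum_i\sigma_i\lambda_i\cos(w\cdot x_i+b):\ \varpi(\|w\|_1)\le2^j,\ b\in[0,2\pi]\Big\}.
$$
Shifting $b$ by $\pi$ shows that $Z_j$ is also the supremum of the absolute values. We claim that $\mathbb EZ_j\lesssim2^j\sqrt\Delta$.

- In D3, $\|w\|_1\le e^{4^j}$. The map $(w,b)\mapsto(\lambda_i\cos(w\cdot x_i+b))_i$ is 1-Lipschitz from $\ell^1$ into the Euclidean unit ball. Its image has $\log N(\eta)\le(d+1)\log(Ce^{4^j}/\eta)$ for $\eta\le2$, and Dudley's bound gives the claim.
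- In D2, $\|w\|_1\le2^j$. Expand $\cos(w\cdot x+b)$ and apply contraction to $\pm\sin$ and $\pm(\cos-1)$, all of which vanish at 0. This gives
$$
\mathbb EZ_j\le1+4\cdot2^j\,\mathbb E\Big\|\sum_i\sigma_i\lambda_ix_i\Big\|_\infty\le1+2^{j+2}\sqrt{2\log(2d)}.
$$

Changing $\sigma_i$ changes $Z_j$ by at most $2|\lambda_i|$, so $\operatorname{Var}Z_j\le1$ by the Efron–Stein inequality. Every $w$ satisfies $2^{j-1}\le\varpi(\|w\|_1)\le2^j$ for some $j\ge1$. Hence the supremum over $\mathcal G$ is at most $CM\sup_j2^{-j}Z_j$. Finally,
$$
\mathbb E\sup_j2^{-j}Z_j\le C\sqrt\Delta+\sum_j2^{-j}\,\mathbb E|Z_j-\mathbb EZ_j|\lesssim\sqrt\Delta.\qquad∎
$$

We now prove the theorem. Write $\bar r=r\wedge\tau$ and $\hat{\mathsf D}=\hat{\mathsf D}_{\mathcal G,\tau}$, and let $v$ range over $\{g\wedge T:g\in\mathcal G\}$. Applying (2) with $u=\bar r(Y_i)$ gives
$$
L_n(v)\le P_nv-Q_n(\bar rv)+Q_n\mathsf f(\bar r).
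$$
The right side has expectation $Q[(r-\bar r)v+\mathsf f(\bar r)]$. This integrand equals $\mathsf f(r)$ on $\{r\le\tau\}$. On $\{r>\tau\}$ it is at most $(r-\tau)\mathsf f'(\tau)+\mathsf f(\tau)\le\mathsf f(r)$, by convexity. The expectation is therefore at most $\mathsf D$, and
$$
\hat{\mathsf D}-\mathsf D\le W+(Q_n-Q)\mathsf f(\bar r),\qquad W:=\sup_v\big[(P_n-P)v-(Q_n-Q)(\bar rv)\big]. \tag{7}
$$
We have $W\ge0$ because $v=0$ is allowed. Symmetrize the two terms of $W$ separately. Then apply Lemma 2 conditionally on the samples, with $\lambda_i=1$ and $\lambda_i=\bar r(Y_i)$ respectively. Since $Q\bar r^2\le V_{P,Q}\wedge\tau$ and $V_{P,Q}\wedge\tau\ge1$,
$$
\mathbb EW\lesssim M\sqrt{\Delta/n}\,\big(1+\sqrt{Q\bar r^2}\big)\lesssim M\sqrt{\Delta(V_{P,Q}\wedge\tau)/n}.
$$
To finish, write
$$
\mathbb E|\hat{\mathsf D}-\mathsf D|=2\,\mathbb E(\hat{\mathsf D}-\mathsf D)_++(\mathsf D-\mathbb E\hat{\mathsf D}).
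$$
By (7), the first term is at most $2\mathbb EW+\mathbb E|(Q_n-Q)\mathsf f(\bar r)|$, because $2\mathbb EZ_+=\mathbb E|Z|$ for centered $Z$. For the second term, $\mathbb E\hat{\mathsf D}\ge\mathbb EL_n(v)=L(v)$ for every fixed $v$. This proves (3). ∎

### C. Proofs of Theorems 3 and 5

**Lemma 3 (Variational gap).** *Let $f^\star$ and $g$ be bounded. For KL,*
$$
\mathsf D-L(g\wedge T)\le P\Psi(g-f^\star)+P\big(\log(r/\tau)\big)_+.
$$
*If $r\le\tau$, the gap is at most $Q\Psi(g-f^\star)$ for $\chi^2$, and at most $\sqrt\tau\,P\Psi(g-f^\star)$ for $H^2$.*

*Proof.* Let $v=g\wedge T$ and $\varphi(z)=e^z-1-z$, so that $0\le\varphi\le\Psi$. Direct expansion shows that $\mathsf D-L(v)$ equals
$$
P\varphi(v-f^\star),\qquad\tfrac14Q(v-f^\star)^2,\qquad P\frac{(v-f^\star)^2}{1-v}
$$
for KL, $\chi^2$ and $H^2$, respectively.

Wherever $f^\star\le T$, the value $v$ lies between $f^\star$ and $g$. So $|v-f^\star|\le|g-f^\star|$ there. Together with $1-v\ge\tau^{-1/2}$ for $H^2$, this proves the last two claims.

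For KL, it remains to consider points where $f^\star>T$. There either $v=g$, or $v=T$ and $\varphi(T-f^\star)\le f^\star-T=\log(r/\tau)$. ∎

*Proof of Theorem 3(ii) and (iii).* We have $|\log\bar r|\le|\log r|\le2M$, so $|\mathsf f(\bar r)-1|\le3M\bar r$. The last term of (3) is thus at most $3M\sqrt{(V_{P,Q}\wedge\tau)/n}$. By Jensen's inequality,
$$
P(\log(r/\tau))_+\le P\log(1+r/\tau)\le\log(1+V_{P,Q}/\tau).
$$
Theorems 1 and 2 and Lemma 3 now give
$$
\mathbb E|\hat{\mathsf D}_{\mathcal G,\tau}-\mathsf D|\lesssim\frac{M^2}k+M\sqrt{\frac{\Delta(V_{P,Q}\wedge\tau)}n}+\log\Big(1+\frac{V_{P,Q}}\tau\Big). \tag{8}
$$
Taking $\tau=\infty$ proves (ii).

In (iii), $k\ge3M\sqrt n\ge3M^2$, so (8) applies. Put $\varepsilon=M\sqrt{\Delta V_{P,Q}/n}$. Each of the first two terms of (8) is at most $\varepsilon\wedge1$, and the third equals $\log(1+\varepsilon^2)$. All three are $\lesssim\log(1+\varepsilon)$. ∎

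*Proof of Theorem 3(i).* The classes $\mathcal G_k(1,1,1)$ increase with $k$, and their union is dense in $\mathsf C(\mathcal X)$ (Stinchcombe and White, 1990). Indeed, by repeating neurons, the union contains the span of the functions $\phi(w\cdot x+b)$ with $\|w\|_\infty,|b|\le1$. No derivative of $\phi$ vanishes identically on $[-1,1]$, so differentiating in $w$ at 0 puts every monomial in the closure of this span.

The supremum of $L$ over $\mathsf C(\mathcal X)$ equals $\mathsf D$. To see this, truncate $\log r$ and approximate it boundedly in $L^1(P+Q)$ by continuous functions. Hence the first term of (3) tends to 0. The second term is $O(k_n/\sqrt n)$, and the third tends to 0 by the $L^1$ law of large numbers.

If $r$ is bounded, changing one observation changes $W$ in (7) by $O(k_n/n)$. McDiarmid's inequality gives $\mathbb P(W>\mathbb EW+t)\le\exp(-c'nt^2/k_n^2)$, with $c'>0$ depending on $\|r\|_\infty$. This is summable for every $t>0$ when $k_n^2=o(n/\log n)$. The Borel–Cantelli lemma, the strong law and (7) give $\limsup\hat{\mathsf D}\le\mathsf D$ almost surely. The strong law also gives $\liminf\hat{\mathsf D}\ge L(g)$ for each fixed $g$ in the union. Apply this along a sequence with $L(g)\to\mathsf D$. ∎

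*Proof of Theorem 5.* Theorem 1 and Lemma 3 bound the first term of (3). For $\chi^2$, we have $|r-1|=|f^\star|/2\le M$, so $\mathsf f(r)\le M|r-1|$. For $H^2$, we have $\mathsf f(r)\le1+r$. In both cases the last term of (3) is $\lesssim M\sqrt{V_{P,Q}/n}$. ∎

### D. Proof of Theorem 4

Use design D3 for part (i), and D2 for parts (ii) and (iii). In parts (i) and (ii), set
$$
\varepsilon=M\sqrt{\Delta V/n},\qquad\ell=\log V\wedge\log(1+\varepsilon).
$$

*Upper bounds.* The estimator 0 has risk at most $\log V$. If $n<\Delta M^2$, then $\varepsilon>\sqrt V$, so $\log V\le2\ell$. If $n\ge\Delta M^2$, use the better of 0 and the estimator in (5). The upper bound in (iii) follows from (4) with $k$ large, since $V_{P,Q}=Pr\le e^M$.

For the lower bounds we use Le Cam's method in the following form.

**Lemma 4 (Mixture bound).** *Let $\theta,\theta'$ be independent and uniform on a finite set. Suppose that $\mathsf D(P,Q_\theta)$ does not depend on $\theta$ and differs from $\mathsf D(P,Q_0)$ by $\Gamma$. If $Q_\theta\ll Q_0$ and*
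$$
\mathcal E:=\mathbb E_{\theta,\theta'}\Big(\int\frac{dQ_\theta}{dQ_0}\frac{dQ_{\theta'}}{dQ_0}\,dQ_0\Big)^n\le2,
$$
*then every estimator has risk at least $\Gamma/4$ at one of these pairs.*

*Proof.* We have $\chi^2(\mathbb E_\theta Q_\theta^{\otimes n}\|Q_0^{\otimes n})=\mathcal E-1\le1$. The two laws of $(X^n,Y^n)$ are therefore within total variation $\frac12$. Integrating the triangle inequality against their minimum shows that the two risks sum to at least $\Gamma/2$. ∎

#### 1) A common construction for (i) and (ii)

We may assume $V>1$. Let $c_0\le1/22$ be a small universal constant, and let $\delta\in[c_0\ell/2,c_0\ell]$ be specified below. Since $\ell e^{\ell/2}\le e^\ell-1\le\varepsilon$,
$$
\delta e^{11\delta}\le c_0\varepsilon. \tag{9}
$$
We will choose a probability measure $U$ on $[0,\frac12]^d$ and functions $h_\theta$ on $\mathcal X$ with $Uh_\theta=0$. The number $\Lambda=\log Ue^{h_\theta}$ will not depend on $\theta$, and the densities $u_\theta=e^{h_\theta-\Lambda}$ will satisfy
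$$
\Lambda\ge\delta/3,\qquad U(1/u_\theta)\le e^{9\delta}. \tag{10}
$$
Let $\pi_*$ be the point mass at $x_*=(1,\dots,1)$, and let $q=e^{9\delta}/(2V)\le\frac12$. Define
$$
P=\tfrac12\pi_*+\tfrac12U,\qquad Q_0=(1-q)\pi_*+qU,\qquad Q_\theta=(1-q)\pi_*+q\,u_\theta U.
$$
Then
$$
V_{P,Q_\theta}=\frac1{4(1-q)}+\frac{U(1/u_\theta)}{4q}\le\frac12+\frac V2\le V,
$$
and likewise $V_{P,Q_0}\le V$. Moreover,
$$
\mathsf D(P,Q_\theta)-\mathsf D(P,Q_0)=\Lambda/2\ge c_0\ell/12.
$$

Fix $\eta\in\mathsf C_c^\infty(\mathbb R)$ with $\eta=0$ on $[0,\frac12]$ and $\eta(1)=1$. A version of $\log(dP/dQ_\theta)$ is $\alpha+\beta\eta(x_1)-h_\theta(x)$, where
$$
\alpha=\Lambda-\log(2q),\qquad\beta=h_\theta(x_*)-\alpha-\log(2-2q).
$$
We have $0\le\Lambda\le\|h_\theta\|_\infty$ and $|\log 2q|\le\log V$. The norm of $x\mapsto\eta(x_1)$ is bounded independently of $d$. Therefore, in both $\|\cdot\|_B$ and $\|\cdot\|_{\varpi_{\log}}$,
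$$
\|\log(dP/dQ_\theta)\|\lesssim\|h_\theta\|+\log(eV). \tag{11}
$$
The same bound holds for $Q_0$ with $h_\theta$ replaced by 0. Finally,
$$
\mathcal E=\mathbb E\big(1+q[U(u_\theta u_{\theta'})-1]\big)^n\le\mathbb E\exp\big(nq[U(u_\theta u_{\theta'})-1]\big). \tag{12}
$$
By Lemma 4, it remains to arrange (10), to make the left side of (11) at most $M$, and to show that $\mathcal E\le2$.

#### 2) Lower bound in (i)

If $c_0\ell\le\frac14$, put $m=1$ and $\rho=\sqrt{c_0\ell}$. Otherwise put $m=\lfloor4c_0\ell\rfloor$ and $\rho=\frac12$. In both cases $\delta:=m\rho^2$ lies in $[c_0\ell/2,c_0\ell]$, and $m\le1+4\delta\le e^{4\delta}$.

Set $y=8nq\delta$ and $K=\lceil e^{m^2y/d}\rceil$. Let $U$ be uniform on $[0,\frac12]^d$. For $\theta\in\{1,\dots,K\}^d$, define
$$
h_\theta(x)=2m\log\big|1+\rho e^{4\pi i\theta\cdot x}\big|=2m\sum_{j\ge1}\frac{(-1)^{j+1}\rho^j}j\cos(4\pi j\,\theta\cdot x).
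$$

*Condition (10).* Under $U$, the phase $4\pi\theta\cdot x$ is uniform modulo $2\pi$. So $Uh_\theta=0$, and $\Lambda$ does not depend on $\theta$. Jensen's inequality gives $\Lambda\ge m\log(1+\rho^2)\ge\delta/2$. If $m=1$, then $U(1/u_\theta)=(1+\rho^2)/(1-\rho^2)\le e^{3\delta}$. If $\rho=\frac12$, then $U(1/u_\theta)\le\max u_\theta/\min u_\theta=9^m\le e^{9\delta}$.

*The bound on $\mathcal E$.* The density $u_\theta$ is a trigonometric polynomial of degree $m$ in $4\pi\theta\cdot x$, with constant term 1. Its other coefficients have modulus at most 1, and at most $\rho$ when $m=1$. In both cases $Uu_\theta^2\le1+8\delta$.

By orthogonality, $U(u_\theta u_{\theta'})=1$ unless $j\theta=j'\theta'$ for some $1\le j,j'\le m$. That event has probability at most $m^2K^{-d}$. On it, Cauchy–Schwarz gives $U(u_\theta u_{\theta'})\le1+8\delta$. Using (12) and $m^2(e^y-1)\le e^{m^2y}$,
$$
\mathcal E\le1+m^2K^{-d}(e^y-1)\le1+K^{-d}e^{m^2y}\le2.
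$$

*The norm.* The cosine series gives $\|h_\theta\|_{\varpi_{\log}}\lesssim m\rho\sqrt{\log(edK)}$. We have $(m\rho)^2=m\delta$ and $nq/d=e^{9\delta}M^2/(2\varepsilon^2)$. Hence
$$
\|h_\theta\|_{\varpi_{\log}}^2\lesssim m\delta\log(ed)+\frac{m^3\delta^2e^{9\delta}M^2}{\varepsilon^2}\lesssim\log^2(eV)\log(ed)+c_0^2M^2,
$$
where the last step uses $m^3e^{9\delta}\le e^{22\delta}$ and (9). The implicit constants do not depend on $c_0$. So the left side of (11) is at most $C(C_1^{-1}+c_0)M$, which is at most $M$ for $c_0$ small and $C_1$ large.

#### 3) Lower bound in (ii)

Put $\delta=c_0\ell$, $m=\lceil4c_0^2M^2/\delta\rceil$ and $a=\sqrt{\delta/m}$. Then
$$
a\le\frac{\delta}{2c_0M}=\frac\ell{2M}\le1.
$$
Since $V\ge2$, we have $\ell\ge(\log2)(1\wedge M/\sqrt n)$. This gives $m\le1+6c_0(M^2+M\sqrt n)\le n+M^2$.

Take $m$ disjoint blocks of $K=\lfloor d/m\rfloor\ge d/(2m)$ coordinates, and let $\theta=(\theta_1,\dots,\theta_m)$ select one coordinate from each block. Let $U$ be uniform on $\{0,\frac12\}^d$, and define
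$$
h_\theta(x)=a\sum_{l=1}^m(4x_{\theta_l}-1).
$$

*Condition (10).* Under $U$, the variables $4x_j-1$ are independent uniform signs. Thus $\Lambda=m\log\cosh a\ge\delta/3$ and $U(1/u_\theta)=\cosh^{2m}a\le e^\delta$.

*The bound on $\mathcal E$.* Let $J\sim\mathrm{Bin}(m,1/K)$ count the blocks in which $\theta$ and $\theta'$ agree. Then
$$
U(u_\theta u_{\theta'})-1=(1+\tanh^2a)^J-1\le a^2e^\delta J.
$$
By (9),
$$
nqa^2e^\delta\le\frac{\log(ed)}{8c_0^2}\Big(\frac{\delta e^{5\delta}}\varepsilon\Big)^2\le\frac{\log(ed)}8\le\frac{\log d}4.
$$
Hence (12) gives
$$
\mathcal E\le\mathbb E\,d^{J/4}\le\exp(2m^2d^{-3/4})\le\exp\big(2(n+M^2)^{-1/4}\big).
$$
This is at most 2 for $C_1$ large, because $M\ge C_1$.

*The norm.* A coordinate function has Barron norm at most $C$, by a smooth compactly supported extension in one variable. Thus $\|h_\theta\|_B\lesssim ma=\sqrt{m\delta}\le2c_0M+\sqrt\delta$. As before, the left side of (11) is at most $M$ for $c_0$ small and $C_1$ large.

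#### 4) Lower bound in (iii)

Let $P$ be uniform on $\{0,e_1\}$. For $e^{-M}\le t\le\frac14$, let $Q^{(t)}$ give these two points masses $1-t$ and $t$. For any $\lambda\in(0,1)$, a version of the log-ratio is
$$
-\log(2-2t)+\beta\,\frac{\sin(\lambda x_1)}{\sin\lambda},\qquad\beta=\log\frac{1-t}t<M.
$$
It takes values in $[-\log2,M]$, and its Barron cost is $\beta\lambda/\sin\lambda$. So it belongs to $\mathcal I(M)$ for small $\lambda$.

Compare $t=q:=e^{-M}$ with $t=(1+s)q$, where $s=\frac12\big(1\wedge(nq)^{-1/2}\big)$. Both values are at most $\frac14$ because $M\ge2$. The divergence $-\frac12\log(4t(1-t))$ has derivative at most $-1/(4t)$ on $(0,\frac14]$, so $\Gamma\ge s/6$. Also,
$$
\mathcal E=\big(1+s^2q/(1-q)\big)^n\le e^{1/2}<2.
$$
Lemma 4 gives risk at least $s/24$. ∎

### E. Proof of Theorem 6

Constants in this proof may depend on $d,M,\tau$ and $\varpi$.

*Lower bounds.* Fix an integer $K\ge3$, and let $a=c/\varpi(K)$ with $c\le\frac12$. Let $P=Q_0$ be uniform on $\mathcal X$. For $1\le\theta\le K$, let $Q_\theta$ have density $1+z$, where $z=a\cos(2\pi\theta x_1)$.

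The ratio $r=1/(1+z)$ lies in $[\frac23,2]$, where $\mathsf f''$ is bounded away from zero. So $\mathsf D(P,Q_\theta)\gtrsim a^2$, and this value does not depend on $\theta$.

The three potentials are $-\log(1+z)$, $-2z/(1+z)$ and $1-\sqrt{1+z}$. Each is a power series in $z$ with no constant term and coefficients bounded by 2. The function $\cos^l(2\pi\theta x_1)$ has Fourier mass 1, on frequencies of size at most $2\pi lK$. The doubling condition gives $\varpi(2\pi lK)\lesssim l^p\varpi(K)$ for some $p$. Therefore
$$
\|f^\star\|_\varpi\le2\sum_{l\ge1}a^l\varpi(2\pi lK)\lesssim a\,\varpi(K)=c,
$$
and the norm is at most $M$ when $c$ is small.

By orthogonality, $\mathcal E\le1+K^{-1}e^{na^2/2}$. Lemma 4 yields
$$
\mathcal R_n^\varpi\gtrsim\varpi(K)^{-2}\qquad\text{whenever }n\le\varpi(K)^2\log K. \tag{13}
$$
With $n=\lfloor\varpi(K)^2\log K\rfloor$, this gives $\sqrt n\,\mathcal R_n^\varpi\gtrsim\sqrt{\log K}/\varpi(K)$. The right side is unbounded in $K$ if the limit inferior in (i) is zero, which proves necessity. For the lower bound in (ii), take $K=\lceil\exp(n^{1/(1+2\kappa)})\rceil$ in (13).

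*Upper bounds.* Clip at the given $\tau$. Since $r\le\tau$, Lemma 3 bounds the gap by $C\mu\Psi(g-f^\star)$ with $\mu\in\{P,Q\}$, and the last term of (3) is $O(n^{-1/2})$.

If the limit inferior in (i) is positive, then $\varpi_{\log}\lesssim\varpi$. Theorems 1 and 2, applied to D3 with radius $CM$ and $k$ large, give the rate $n^{-1/2}$.

For (ii), take $K=\lceil\exp(n^{1/(1+2\kappa)})\rceil$ again, and choose a representation of $f^\star$ with cost at most $2M$. Let $f_K$ retain only the frequencies with $\|\omega\|_1\le K$. Then
$$
\|f^\star-f_K\|_\infty\le\frac{2M}{\varpi(K)},\qquad\|f_K\|_{\varpi_{\log}}\le M':=2M\log^{1/2-\kappa}(e+K).
$$
For $|z|\le2M$ and all $y$, we have $\Psi(y+z)\lesssim\Psi(y)+z^2$. Apply Theorem 1 to $f_K$, and Theorem 2 to $\mathcal C_k(\varpi_{\log},M')$. The risk is
$$
\lesssim\frac{M'^2}k+\frac1{\varpi(K)^2}+\frac{M'}{\sqrt n}.
$$
The last two terms are both of order $n^{-2\kappa/(1+2\kappa)}$. The first is no larger once $k\ge3M'(M'\vee\sqrt n)$. ∎
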